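# Short proofs for Euclidean movement minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Anari, Fazli, Ghodsi and Safari studied how to move $m$ points in the plane so that their unit disk graph becomes connected, minimizing the longest move (ConMax) or the total movement (ConSum). They showed that ConMax has no polynomial-time approximation with factor below $2-\frac{\sqrt2}{2}\approx1.293$ unless $\mathcal P=\mathcal{NP}$, and that both problems have $O(m)$-approximations. We give simpler proofs. Our reduction puts at most two points on each vertex of a hexagonal grid graph and has no other gadget. Unless $\mathcal P=\mathcal{NP}$, the triangle inequality then excludes every constant factor below $2(\sqrt3-1)\approx1.464$, and one further computation raises this to $3/2$. A single shortest-path tree gives a $2(m-1)$-approximation for both objectives. We also reprove their hardness result on unit disk graph grounds and their approximation schemes for a prescribed topology. Running times of our algorithms count exact real operations, including square roots.

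**Keywords** Movement minimization · Unit disk graphs · NP-hardness · Approximation algorithms

## 1 Introduction

Suppose that $m$ robots stand at points $p_1,\dots,p_m$ of the plane, and that two of them can exchange messages when they are at most one unit apart. If the resulting network is disconnected, some robots have to move, and we would like them to move little. As is customary, we also call the robots *pebbles*. Several pebbles may share a location.

**Definition 1** The *unit disk graph* (UDG) of points $q_1,\dots,q_m$ has vertices $1,\dots,m$, with distinct $i$ and $j$ adjacent when $|q_i-q_j|\le1$.

Sending each pebble $i$ from $p_i$ to $q_i$ has two natural costs:
$$\mathrm{MAX}=\max_i|q_i-p_i|,\qquad \mathrm{SUM}=\sum_i|q_i-p_i|.$$

**Definition 2** ConMax and ConSum ask for final positions whose UDG is connected, minimizing MAX and SUM respectively. We call this the *geometrical setting*.

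**Definition 3** In the *graphical setting*, the pebbles stand on vertices of a ground graph, and the length of a move is its number of edges. The vertices occupied at the end must induce a connected subgraph.

**Definition 4** In TopolMax and TopolSum the input also contains a graph $(\{1,\dots,m\},E)$. The final UDG must contain every edge of $E$, and the costs are MAX and SUM respectively.

We write $OPT$ for the optimum of the problem under discussion. Like the algorithms of Anari et al. (2016), ours work with exact Euclidean distances, so we count arithmetic operations, comparisons and square roots on real numbers. The hardness results hold in the usual Turing model.

### 1.1 Other works

Demaine et al. (2009) introduced movement problems. By a reduction from Hamiltonian path, they showed that graphical ConMax is NP-hard to approximate within a factor below 2. We borrow their idea of letting a vertex's supply of pebbles limit its degree. Berman et al. (2011) gave a constant-factor approximation in the graphical setting.

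The closest work is that of Anari et al. (2016), whose theorems we reprove. Their reduction starts from Hamiltonicity of cubic planar graphs (Garey et al. 1976) and a grid drawing (Valiant 1981). It scales and subdivides the drawing, attaches leaves, and loads three kinds of vertices differently. Their geometrical bound then rests on an estimate of how far two pebbles can cover three paths. They approximate ConMax by a bottleneck tree and a homothety. For ConSum they use a minimum spanning tree and the existence of spanning trees of degree at most five in connected UDGs. Their schemes for a prescribed topology use the ellipsoid method and a volume estimate.

Chambers et al. (2010) studied the related problem of choosing one point from each of several regions so as to obtain a spanning tree with short edges. Hanaka et al. (2026) proved that a weighted version of ConSum is strongly NP-hard. Lin and Ding (2026) gave a branch-and-bound solver for ConMax, which treats each fixed tree as a second-order cone program. We know of no earlier simplification of the proofs of Anari et al.

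Grid Hamiltonicity has been a standard source of geometric hardness since Itai et al. (1982). Turning the gap between adjacent and non-adjacent grid points into an approximation gap is also a familiar device for bottleneck problems.

### 1.2 Our results

The main result of Anari et al. is a lower and an upper bound on the approximability of connectivity in the plane. We prove it in the following stronger form.

**Main theorem** *In the geometrical setting:*

1. *Unless $\mathcal P=\mathcal{NP}$, ConMax has no polynomial-time $\rho$-approximation for any constant $\rho<2(\sqrt3-1)$, even on rational inputs.*
2. *One placement, computable with $O(m^2)$ real operations, is a $2(m-1)$-approximation for both ConMax and ConSum.*

Part 1 is Theorem 2 in Sect. 2.1, and Remark 1 improves its constant to $3/2$. No edge is subdivided and there are no auxiliary pebbles. The geometric argument is that three vertices of a hexagonal grid cannot be pairwise close. The same instance gives the factor-2 hardness on UDG grounds (Theorem 1).

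We import one result, the NP-completeness of Hamiltonicity in hexagonal grid graphs. It says nothing about movement, and it takes the place of the two results on planar graphs imported by Anari et al.

Part 2 is Theorems 3 and 4 in Sects. 2.2 and 2.3. The original argument for ConMax is already short. The gain is that one lemma now handles ConSum too, without a bounded-degree spanning tree.

In Sect. 3 we give one self-contained FPTAS, in real arithmetic, for TopolMax and TopolSum. Thus all six theorems of Anari et al. are covered.

## 2 ConMax and ConSum

### 2.1 Hardness results

A *hexagonal grid graph* is the graph induced by a finite set of vertices of the tiling of the plane by regular hexagons. It is given by listing these vertices.

**Lemma 1** (Islam et al. 2007; Arkin et al. 2009) *Deciding whether a hexagonal grid graph has a Hamiltonian cycle is NP-complete.*

Let $G$ be such a graph, scaled so that its edges have length 2. Then

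$$G\text{ has no triangle, and distinct non-adjacent vertices are at least }2\sqrt3\text{ apart.}\tag{1}$$

We may assume that $G$ is connected and has minimum degree at least 2, since otherwise it has no Hamiltonian cycle. Let $s$ be a corner of the convex hull of $V(G)$, and let $t$ be a neighbor of $s$. A vertex of degree 3 is the average of its neighbors, so $s$ has degree 2 and every Hamiltonian cycle uses $st$. Hence $G$ has a Hamiltonian cycle if and only if it has a Hamiltonian path from $s$ to $t$.

**The instance.** Put one pebble on $s$, one on $t$, and two on every other vertex of $G$. The starting vertex of a pebble is its *home*.

**Lemma 2**

*(a) If $G$ has a Hamiltonian path from $s$ to $t$, the pebbles can be connected by moving each a distance $1/2$ along an edge of $G$.*

*(b) If the pebbles can be connected by moves all shorter than $\sqrt3-1$, then $G$ has a Hamiltonian path from $s$ to $t$.*

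*Proof* (a) Each vertex has as many pebbles as it has incident edges on the path. Send one pebble a distance $1/2$ along each of these edges. Measured along the path, the pebbles now stand at $\frac12,\frac32,\frac52,\dots$, so consecutive pebbles are within distance 1.

(b) Define a graph $H$ on $V(G)$ by joining distinct $u$ and $v$ when a pebble from $u$ ends within distance 1 of a pebble from $v$. Every vertex is a home and the final UDG is connected, so $H$ is connected.

Fix a pebble, ending at $x$, and consider the homes of all pebbles that end within distance 1 of $x$. These homes are at distance less than $1+(\sqrt3-1)=\sqrt3$ from $x$, and so at distance less than $2\sqrt3$ from one another. By (1) they form a clique of $G$ with at most two vertices: the home of the fixed pebble and at most one of its neighbors.

Thus $H$ is a subgraph of $G$, and each pebble accounts for at most one edge of $H$ at its home. So all degrees in $H$ are at most 2, and those of $s$ and $t$ are at most 1. Being connected, $H$ is a Hamiltonian path from $s$ to $t$. □

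Both hardness theorems follow from this lemma.

**Theorem 1** *Unless $\mathcal P=\mathcal{NP}$, graphical ConMax has no polynomial-time approximation with factor less than 2, even when the ground graph is a UDG.*

*Proof* On each edge of $G$, mark the two points at distance $1/2$ from its ends. Take as ground graph the UDG of $V(G)$ and the marked points, with the same pebbles as above. The ground neighbors of a vertex of $G$ are exactly the marked points at distance $1/2$ from it, since all other points are at least $3/2$ away.

By Lemma 2(a), a Hamiltonian path from $s$ to $t$ gives $OPT\le1$. Conversely, a solution of graphical cost at most 1 moves each pebble a Euclidean distance at most $1/2<\sqrt3-1$, so Lemma 2(b) gives such a path. Costs are integers, so an approximation with factor less than 2 decides whether $G$ is Hamiltonian. □

**Theorem 2** *Unless $\mathcal P=\mathcal{NP}$, geometrical ConMax has no polynomial-time $\rho$-approximation for any constant $\rho<2(\sqrt3-1)$, even on rational inputs. In particular, it has none with factor $2-\frac{\sqrt2}{2}$ or less.*

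*Proof* By Lemma 2, $OPT\le1/2$ if $G$ is Hamiltonian, and $OPT\ge\sqrt3-1$ otherwise. Fix $\eta>0$ with
$$\rho\left(\tfrac12+\eta\right)<\sqrt3-1-\eta,$$
and replace each starting point by a rational point within distance $\eta$. This changes the cost of every final placement, and hence $OPT$, by at most $\eta$. A $\rho$-approximation therefore still separates the two cases. □

*Remark 1* Lemma 2(b) remains true with $3/4$ in place of $\sqrt3-1$, so Theorem 2 holds for every constant $\rho<3/2$. Only the second paragraph of the proof of (b) changes. Put the origin at the home of the fixed pebble, so that $|x|<3/4$. Every other home under consideration is at distance less than $7/4$ from $x$. It is therefore within $5/2<2\sqrt3$ of the origin, and is a neighbor of the origin. If there were two such homes $u,u'$, then $|u|=|u'|=|u+u'|=2$, and
$$|x-u|^2+|x-u'|^2\ \ge\ 2|x|^2-4|x|+8\ =\ 2(1-|x|)^2+6\ >\ 2\,(7/4)^2,$$
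a contradiction.

### 2.2 $O(m)$ approximation for ConMax

Let $w_{ij}=\max(0,|p_i-p_j|-1)$. Up to a factor of two, this is the *excess* used by Anari et al. Like their algorithm for ConSum, ours shortens the long edges of a tree while preserving their directions. The difference is that we use a shortest-path tree.

> **Algorithm 1** (ConMax and ConSum)
>
> 1. In the complete graph with weights $w_{ij}$, compute a shortest-path tree rooted at pebble 1.
> 2. Set $q_1=p_1$. Going down the tree, for each $j$ with parent $i$ set
> $$q_j=q_i+\frac{p_j-p_i}{1+w_{ij}}.$$

With Dijkstra's algorithm this takes $O(m^2)$ operations. Since $|p_j-p_i|\le1+w_{ij}$, every tree edge ends with length at most 1. The output is therefore connected.

**Lemma 3** *Consider any connected placement, and let $\delta_i$ be the distance it moves pebble $i$. Then the output of Algorithm 1 satisfies, for every $j$,*
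$$|q_j-p_j|\le2(m-1)\max_i\delta_i\qquad\text{and}\qquad|q_j-p_j|\le2\sum_i\delta_i .$$

*Proof* Let $d_j$ be the distance from 1 to $j$ under the weights $w$. If $i$ is the parent of $j$, then
$$q_j-p_j=(q_i-p_i)-\frac{w_{ij}}{1+w_{ij}}\,(p_j-p_i),$$
and the last term has length at most $w_{ij}$. By induction, $|q_j-p_j|\le d_j$.

Now take a simple path $P$ from 1 to $j$ in the UDG of the given placement. By the triangle inequality, each of its edges $ab$ has $w_{ab}\le\delta_a+\delta_b$. Hence
$$d_j\le\sum_{ab\in P}(\delta_a+\delta_b).$$
The first bound follows because $P$ has at most $m-1$ edges. The second follows because each pebble lies on at most two of them. □

**Theorem 3** *Algorithm 1 is a $2(m-1)$-approximation for geometrical ConMax.*

*Proof* Apply the first bound of Lemma 3 to an optimal placement. □

### 2.3 $O(m)$ approximation for ConSum

The same output serves for the total movement.

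**Theorem 4** *Algorithm 1 is a $2(m-1)$-approximation for geometrical ConSum.*

*Proof* Pebble 1 stays in place. By the second bound of Lemma 3, each of the other $m-1$ pebbles moves at most $2\,OPT$. □

This completes the proof of the main theorem.

## 3 Predetermined topology

Write a placement as a vector $q\in\mathbb R^{2m}$, and let $c(q)$ be either of the costs MAX and SUM. We replace the constraints by a penalty:
$$v(q)=\max\Bigl(0,\ \max_{ij\in E}|q_i-q_j|-1\Bigr),\qquad F(q)=c(q)+m^2v(q).$$
Here $v=0$ if $E$ is empty. The homothety of Anari et al. shows that this penalty is large enough.

**Lemma 4** *From any $q$ one can compute, with $O(m^2)$ operations, a feasible placement of cost at most $F(q)$.*

*Proof* Put $v=v(q)$. In each component of the prescribed graph, choose a pebble and shrink the component toward it by the factor $1/(1+v)$. Every edge of $E$ now has length at most 1. Each pebble was within $(m-1)(1+v)$ of its center, so it moves at most $(m-1)v$. Either cost rises by at most $m^2v$. □

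Let $w=v(p)$. If $w=0$, no pebble needs to move, so assume $w>0$. The longest edge of $E$ and Lemma 4 give
$$w/2\le OPT\le m^2w.\tag{2}$$

The function $F$ is built by sums and maxima from Euclidean norms of affine functions, so it is convex. To compute a subgradient, select a largest term in each maximum and add the gradients of the resulting terms, using $0$ for a norm that vanishes. This takes $O(m^2)$ operations and gives a vector of length at most $\sqrt m+\sqrt2\,m^2\le K$, where $K=3m^2$. We apply the classical subgradient method (Shor 1985) and include its analysis.

> **Algorithm 2** (TopolMax and TopolSum)
>
> 1. Set $h=\varepsilon w/(2K^2)$, $T=\lceil2m^3K^2/\varepsilon^2\rceil$ and $x_0=p$.
> 2. For $0\le k<T$, set $x_{k+1}=x_k-hg_k$, where $g_k$ is the above subgradient at $x_k$.
> 3. Apply Lemma 4 to an iterate with the smallest value of $F$.

**Theorem 5** *For $0<\varepsilon\le1$, Algorithm 2 computes a $(1+\varepsilon)$-approximation for TopolMax or TopolSum with $O(m^9/\varepsilon^2)$ real operations. Thus both problems have an FPTAS in this model.*

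*Proof* An optimal placement $q^*$ exists by compactness. It satisfies $F(q^*)=OPT$ and $|p-q^*|^2\le m\,OPT^2$.

Suppose that $F(x_k)>(1+\varepsilon)OPT$ for every $k<T$. By convexity, $g_k\cdot(x_k-q^*)\ge F(x_k)-F(q^*)>\varepsilon\,OPT$. By (2), $hK^2\le\varepsilon\,OPT$. Therefore
$$|x_{k+1}-q^*|^2<|x_k-q^*|^2-2h\varepsilon\,OPT+h^2K^2\le|x_k-q^*|^2-h\varepsilon\,OPT.$$
Again by (2), $Th\varepsilon\ge m^3w\ge m\,OPT$. Summing over $k$ gives $|x_T-q^*|^2<0$, which is impossible.

Hence some iterate has $F(x_k)\le(1+\varepsilon)OPT$, and Lemma 4 gives the required placement. There are $O(m^7/\varepsilon^2)$ iterations, each using $O(m^2)$ operations. □

## 4 Concluding remarks

The lower bound for ConMax comes from the fact that a pebble with a short move can reach pebbles from only one other grid vertex. The upper bounds come from comparing a shortest path with a path in an optimal solution. That comparison uses only the properties of a norm, so Theorems 3 and 4 hold in any normed space in which distances can be evaluated.

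A wide gap remains between the factors $3/2$ and $2(m-1)$. Our arguments do not settle the conjecture of Anari et al. that ConMax and ConSum have constant-factor approximations, nor the conjecture of Hanaka et al. that unweighted ConSum is NP-hard.
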